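\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\RR{\mathbb R}\def\HH{\mathbb H}
\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cK{\mathcal K}
\def\ep{\epsilon}\def\de{\delta}\def\nn{\mathbf n}

\begin{document}
\title{\large\bf Failure probability of a perfect hedge in a weighted mean-field system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study $N$ investors who interact through the wealth-weighted average of a bounded function of their states. The coefficients are smooth and bounded, and the control removes the volatility of the wealth in the mean-field limit, so the limiting weights are bounded. Nevertheless, under non-degeneracy conditions, the weighted average leaves a small fixed neighbourhood of its limit with probability
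$\exp\{-(\frac{3}{4\Lambda}+o(1))\sqrt N\log N\}$.
Here $\Lambda$ is the value of a control problem for the linearized system. We require either that the state is elliptic with noise independent of the wealth noise, or that the sensitivity of the wealth volatility to the average does not depend on the state. Gaussian tails hold up to an explicit multiple of $N^{-1/4}\sqrt{\log N}$, where the exponent stops growing. Conditionally on failure, a small fluctuation of the whole population spoils the hedge and one investor becomes rich. Hedges of higher order are also treated.

\bigskip
\noindent\textbf{Keyword.} Weighted mean-field system, hedging, large and moderate deviations.\\
\noindent\textbf{AMS subject classifications.} 60F10, 60H10, 60K35, 93E20

\section{Introduction}

The study of large deviations from a McKean--Vlasov limit goes back to Dawson and G\"artner \cite{DG}, who obtained a large deviation principle at speed $N$ for $N$ interacting diffusions. Budhiraja, Dupuis and Fischer \cite{BDF} treated general coefficients by stochastic control methods. Budhiraja and Wu \cite{BW} proved moderate deviation principles, in which an error of size $N^{-1/2}\ll\ep\ll1$ has a Gaussian cost of order $N\ep^2$. For sums of independent heavy-tailed variables, this collective behaviour competes with one big jump. See Nagaev \cite{Na}, Denisov et al.\ \cite{DDS} and Berger et al.\ \cite{BBY}.

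Interacting particles with stochastic weights were studied by Kurtz and Xiong, who found their limit \cite{KX1} and their fluctuations \cite{KX2}. The work closest to ours is that of Budhiraja and Conroy \cite{BC}. They prove large deviation principles for the weighted empirical measure when the weights have no individual noise, or when they enter through a function of logarithmic growth. They point out that such a principle is not available for linear weights with individual noise. Tang and Xiong \cite{TX,TX2} use exactly these weights to represent the wealth of investors, and establish stochastic maximum principles for the limiting system.

A special feature of \cite{TX} is that the control acts on the volatility of the weight. An investor who can cancel this volatility has a perfect hedge, and her wealth is then bounded. But the hedge is computed from the limiting weighted measure, and in a finite market it leaves a small residual volatility. We ask how safe it is: \emph{how unlikely is it that a finite market, perfectly hedged in the mean-field limit, departs from that limit?}

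We substitute a feedback control into the coefficients and consider
\begin{equation}\label{limit}
\left\{\begin{aligned}
dX_t&=b(t,X_t,z_t)dt+\sigma(t,X_t,z_t)dW_t,\\
dA_t&=A_t\big(\alpha(t,X_t,z_t)dt+\beta(t,X_t,z_t)\,\nn\cdot dW_t\big),\qquad t\in[0,T],\\
z_t&=\EE\big(A_t\psi(X_t)\big),\qquad X_0=x_0\in\RR^d,\quad A_0=a>0.
\end{aligned}\right.
\end{equation}
Here $W$ is an $m$-dimensional Brownian motion, $\nn\in\RR^m$ is a unit vector, $\alpha,\beta$ are scalar, and $\psi$ takes values in a separable Hilbert space $\HH$. The finite market is
\begin{equation}\label{particles}
\left\{\begin{aligned}
dX^i_t&=b(t,X^i_t,Z^N_t)dt+\sigma(t,X^i_t,Z^N_t)dW^i_t,\\
dA^i_t&=A^i_t\big(\alpha(t,X^i_t,Z^N_t)dt+\beta(t,X^i_t,Z^N_t)\,\nn\cdot dW^i_t\big),\\
Z^N_t&=\frac1N\sum_{i=1}^NA^i_t\psi(X^i_t),\qquad X^i_0=x_0,\quad A^i_0=a,
\end{aligned}\right.
\end{equation}
with independent $W^i$. The hedge is perfect if $\beta(t,x,z_t)=0$ for all $t,x$.

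Suppose that the coefficients and $\psi$ are smooth and bounded, and that the structural and non-degeneracy conditions of Section 2 hold with $k=1$. We identify positive constants $\Sigma,\Lambda,\ep_0$ such that, for $N^{-1/2}\ll\ep_N\le\ep_0$,
\begin{equation}\label{answer}
-\log\PP\Big(\sup_{t\le T}|Z^N_t-z_t|\ge\ep_N\Big)
\sim\min\Big\{\frac{N\ep_N^2}{2\Sigma^2},\ \frac{3}{4\Lambda}\sqrt N\log N\Big\}.
\end{equation}
Thus the speed is not $N$, although the limiting weights are bounded. Moreover, on the logarithmic scale, an error of size $\ep_0$ is as likely as one of size $N^{-1/5}$.

The second term has a simple interpretation. A collective fluctuation of size $\de$ has a cost of order $N\de^2$ and creates a volatility of order $\de$. One investor can then reach the wealth $N\de$ at a cost of order $\de^{-2}\log^2(N\de)$. Beyond this level her own influence on $Z^N$ supplies the volatility, and further growth is almost free. The costs balance at $\de=N^{-1/4}\sqrt{\log N}$, and the factor $3/4$ comes from $N\de\approx N^{3/4}$. In contrast with the classical big jump, the heavy tail is produced by the interaction itself.

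The main difficulty is to linearize the system while some weights are much larger than $\sqrt N$, so that the empirical second moment of the weights is not bounded. We use F\"ollmer's drift \cite{Fo}, in the spirit of the control approach of \cite{BDF,BW}, and stop each investor separately when her drift has used a prescribed amount of energy. Only $O(\log^2N)$ investors are stopped, and their total weight is negligible until one of them approaches the critical level.

Section 2 states the results, and Section 3 applies them to a variance minimization problem. The upper bound on the failure probability is proved in Section 4. Section 5 proves the lower bounds and the description of the failure.

\section{The failure probability}

Inner products are denoted by a dot and adjoints by a star. The letters $c,C$ denote positive constants independent of $N$.

\begin{hypothesis}\label{H1}
\begin{enumerate}[(1)]
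\item The functions $b,\sigma,\alpha,\beta,\psi$ and their derivatives in $(x,z)$ up to order four are bounded and jointly continuous.
\item For some integer $k\ge1$, some bounded continuous $\ell:[0,T]\times\RR^d\to\HH$ and some $C_0>0$,
\begin{equation}\label{hedge}
\big|\beta(t,x,z_t+y)-(\ell(t,x)\cdot y)^k\big|\le C_0|y|^{k+1}\quad\text{for all }t,x,y.
\end{equation}
\end{enumerate}
\end{hypothesis}

Under (1), the Picard argument of \cite[Theorem 2.1]{TX} gives a unique solution of (\ref{limit}). System (\ref{particles}) has a unique strong solution, since its coefficients are bounded and locally Lipschitz in the variables $(X^i,\log A^i)$.

We call $k$ the order of the hedge. For $k=1$, condition (2) says only that $\beta(t,x,z_t)=0$, and $\ell(t,x)=\beta_z(t,x,z_t)$. The choice $\HH=\RR^n$ gives interaction through finitely many weighted averages. If $\HH=H^{-s}(\RR^d)$ with $s>d/2+4$ and $\psi(x)$ is the Dirac mass at $x$, then $Z^N$ is the weighted empirical measure itself.

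To state the results, we need the linearized system. Let
\[
L_t(z)f=\tfrac12\mathrm{tr}(\sigma\sigma^*f_{xx})+f_x(b+\beta\sigma\nn)+\alpha f,
\]
with coefficients evaluated at $(t,x,z)$. Let $X^{s,x}$ solve the first equation of (\ref{limit}) from $x$ at time $s$, with the flow $z$ fixed. For $s\le t$, put
\begin{align*}
P_{s,t}f(x)&=\EE\Big(e^{\int_s^t\alpha(u,X^{s,x}_u,z_u)du}f(X^{s,x}_t)\Big),\qquad U(s,t,x)=P_{s,t}\psi(x),\\
D(s,t,x,y)&=\big(L_s(z_s+y)-L_s(z_s)\big)U(s,t,\cdot)(x),\\
\cK(s,t,x)&=D_y(s,t,x,0),\qquad K(s,t)=\EE\big(A_s\cK(s,t,X_s)\big),\\
G(s,t,x,y)&=U_x(s,t,x)\sigma(s,x,z_s+y)+\beta(s,x,z_s+y)U(s,t,x)\nn^*.
\end{align*}

\begin{definition}
For an $\RR^m$-valued measurable process $v$ with $\|v\|^2=\EE\int_0^T|v_s|^2ds<\infty$, the response $\zeta^v\in C([0,T];\HH)$ is the solution of
\begin{equation}\label{response}
\zeta^v_t=\int_0^tK(s,t)\zeta^v_sds+\int_0^t\EE\big(A_sG(s,t,X_s,0)v_s\big)ds.
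\end{equation}
We write $\cC=\{\zeta^v:\|v\|\le1\}$.
\end{definition}

Equation (\ref{response}) plays the role of the variational equations in \cite[Section 5]{TX}, the perturbation being a drift $v$ added to $W$. The set $\cC$ is compact by Lemma \ref{rep}. Define
\[
F(\zeta)=\Big(\int_0^T\sup_x|\ell(t,x)\cdot\zeta_t|^{2k}dt\Big)^{1/2},\qquad
\Lambda=\max_{\zeta\in\cC}F(\zeta),\qquad
\Sigma=\max_{\zeta\in\cC}\sup_{t\le T}|\zeta_t|.
\]
We assume $\Lambda>0$, which implies $\Sigma>0$. With $\kappa=\frac{2k+1}{2k+2}$, let
\begin{equation}\label{I}
I=\min\big\{\tfrac12(r^2+w^2):\ r,w\ge0,\ \Lambda r^kw\ge\kappa\big\}.
\end{equation}
The minimizer $(r_*,w_*)$ is unique, and
\[
r_*=\Big(\frac{\sqrt k\,\kappa}{\Lambda}\Big)^{1/(k+1)},\qquad
w_*=\frac{r_*}{\sqrt k},\qquad I=\frac{k+1}{2k}r_*^2.
\]
Put $R_*=\Sigma\sqrt{2I}$ and
\[
\de_N=\Big(\frac{\log^2N}{N}\Big)^{\frac1{2k+2}},\quad
s_N=N\de_N^2=N^{\frac k{k+1}}(\log N)^{\frac2{k+1}},\quad
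M_N=\frac{N\de_N}{\log^3N}.
\]
We shall often use
\begin{equation}\label{scales}
\de_N^k\sqrt{s_N}=\log N,\qquad \log M_N\sim\kappa\log N.
\end{equation}
Finally, let $Y_t=Z^N_t-z_t$, $\Delta_N=\sup_{t\le T}|Y_t|$ and
\[
m_N(\ep)=\min\Big\{\frac{N\ep^2}{2\Sigma^2},\ Is_N\Big\}.
\]
The two terms agree at $\ep=R_*\de_N$.

\begin{theorem}\label{T1}
Suppose that Hypothesis \ref{H1} holds, $\Lambda>0$ and $\sqrt N\ep_N\to\infty$. Then
\begin{equation}\label{upper}
\PP(\Delta_N\ge\ep_N)\le\exp\{-(1+o(1))m_N(\ep_N)\}.
\end{equation}
If $\ep_N\le R_*\de_N$, then $-\log\PP(\Delta_N\ge\ep_N)\sim N\ep_N^2/(2\Sigma^2)$.
\end{theorem}

To attain (\ref{upper}) for larger errors, we ask that a rich investor be able to influence her own volatility. This influence is measured by $\ell(t,x)\cdot\psi(x)$.

\begin{hypothesis}\label{H2}
For some $c_0>0$, one of the following holds.
\begin{enumerate}[(A)]
\item Everywhere, $\sigma\nn=0$ and $\sigma\sigma^*\ge c_0\,\mathrm{Id}$. For each $t$, $\sup_x|\ell(t,x)\cdot\psi(x)|>c_0$.
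\item The function $\ell$ does not depend on $x$, and $|\ell(t)\cdot\psi(x)|>c_0$ for all $t,x$.
\end{enumerate}
\end{hypothesis}

Case (B) allows a degenerate state and any correlation between state and wealth, including a single Brownian motion driving both. The following is our main result. For $k=1$ it is (\ref{answer}).

\begin{theorem}\label{T2}
(Failure probability) Suppose that Hypotheses \ref{H1} and \ref{H2} hold and $\Lambda>0$. Let $\ep_0=\frac1{2C_0}\big(\frac{c_0}{4\|\psi\|_\infty}\big)^k$. If $\sqrt N\ep_N\to\infty$ and $\ep_N\le\ep_0$, then
\[
-\log\PP(\Delta_N\ge\ep_N)\sim m_N(\ep_N).
\]
\end{theorem}

We can also describe how the failure begins. With $\inf\emptyset=\infty$, let
\[
\tau(\ep)=\inf\{t\le T:|Y_t|\ge\ep\},\qquad
\theta=\inf\{t\le T:\max_iA^i_t\ge M_N\}.
\]
Let $i_*$ be the first index attaining the maximum at time $\theta$, and let $\cC_*=\{\zeta\in\cC:F(\zeta)=\Lambda\}$.

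\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}, suppose that $\liminf\ep_N/\de_N>R_*$. Conditionally on $\Delta_N\ge\ep_N$, the probability that $\theta<\tau(\ep_N)$ tends to one, and
\[
\min_{\zeta\in\cC_*}\sup_{t\le\theta}\big|\de_N^{-1}Y_t-r_*\zeta_t\big|\to0,\qquad
\max_{j\ne i_*}\sup_{t\le\theta}\frac{|\log A^j_t|}{\log N}\to0
\]
in probability.
\end{theorem}

\section{A variance minimization problem}

Let $W=(W',W'')$ be two-dimensional and let $\varrho\in[-1,1]$. An investor's valuation of an asset is $\psi(X_t)=2+\sin X_t$, where
\[
X_t=\pi/4+\varrho W'_t+\sqrt{1-\varrho^2}\,W''_t.
\]
Her exposure to risk depends on the weighted valuation $z_t=\EE(A_t\psi(X_t))$, and she offsets it by a position $u_t$:
\[
dA_t=A_t\big(\gamma(z_t)-u_t\big)dW'_t,\qquad A_0=1.
\]
Here $\gamma\in C_b^4(\RR)$ and $\gamma(z)=\ell z$ on $[1,3]$, with a constant $\ell>0$. Controls take values in a compact interval containing the range of $\gamma$. The aim is to minimize
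\[
J(u)=\mathrm{Var}(A_T)=\EE\int_0^TA_t^2\big(\gamma(z_t)-u_t\big)^2dt.
\]
The cost vanishes exactly when $A\equiv1$. Hence the optimal control is unique, and it is given by
\[
u_t=\ell z_t,\qquad z_t=2+e^{-t/2}/\sqrt2.
\]

Suppose that all $N$ investors use this control. Then $\beta(t,z)=\gamma(z)-\ell z_t$, and Hypotheses \ref{H1} and \ref{H2}(B) hold with $k=1$. We have
\[
U(s,t,x)=2+e^{-(t-s)/2}\sin x,\qquad
\EE\cos X_s=\frac{e^{-s/2}}{\sqrt2},\qquad \EE\cos^2X_s=\frac12.
\]
By (\ref{response}), $\cC$ consists of the solutions of
\[
\dot\zeta_t=\Big(\frac{\varrho\ell e^{-t/2}}{\sqrt2}-\frac12\Big)\zeta_t+\frac{f_t}{\sqrt2},\qquad
\zeta_0=0,\qquad\int_0^Tf_t^2dt\le1.
\]
In particular, $\Lambda>0$ for every $\varrho$.

For $\varrho=0$ we get $\Sigma^2=(1-e^{-T})/2$ and
\[
\frac{\ell^2}{\Lambda^2}
=\min\Big\{2\int_0^T(\dot\zeta+\tfrac12\zeta)^2dt:\ \zeta_0=0,\ \int_0^T\zeta^2dt=1\Big\}.
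\]
This is a Sturm--Liouville problem with boundary condition $\dot\zeta_T+\zeta_T/2=0$. Its first eigenfunction is $\sin\omega t$, where $\omega\in(\frac\pi{2T},\frac\pi T)$ solves $\tan\omega T=-2\omega$. The minimum is $2\omega^2+\frac12$. Therefore, for $N^{-1/2}\ll\ep_N\le\ep_0$,
\[
-\log\PP(\Delta_N\ge\ep_N)\sim
\min\Big\{\frac{N\ep_N^2}{1-e^{-T}},\ \frac{3\sqrt{2\omega^2+1/2}}{4\ell}\sqrt N\log N\Big\}.
\]
By Theorem \ref{T3}, a macroscopic failure is preceded by an error of order $N^{-1/4}\sqrt{\log N}$ with the shape $\pm\sin\omega t$.

\begin{remark}
This model is suggested by the asset--liability problem in \cite[Section 3]{TX}, where the volatility of the weight is prescribed. Our proofs use the boundedness of $\psi$, so they do not cover the linear average $\EE(A_tX_t)$ used there.
\end{remark}

\section{The proof of the upper bound}

We work on the Wiener space of $(W^1,\dots,W^N)$. We write $\de=\de_N$, $M=M_N$ and $\beta^i_t=\beta(t,X^i_t,Z^N_t)$. A probability $\QQ\ll\PP$ has drift $h=(h^1,\dots,h^N)$ if $h$ is progressively measurable and
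\[
B^i_t=W^i_t-\int_0^th^i_sds,\qquad i\le N,
\]
is an $Nm$-dimensional Brownian motion under $\QQ$ in the same filtration. The energy is $\cE=\frac12\sum_i\int_0^T|h^i_s|^2ds$.

For a sequence $\QQ=\QQ_N$, the symbols $O_\QQ$ and $o_\QQ$ refer to boundedness and convergence in $\QQ_N$-probability. ``With high probability'' means with $\QQ_N$-probability tending to one. We first recall some known facts about the relative entropy $H$.

\begin{lemma}\label{entropy}
\begin{enumerate}[(1)]
\item (\cite{Fo}; see also \cite{Le}) If $H(\QQ|\PP)<\infty$, then $\QQ$ has a drift and $H(\QQ|\PP)=\EE_\QQ\cE$. For $\QQ=\PP(\cdot\,|E)$, this gives $\EE_\QQ\cE=-\log\PP(E)$.
\item Every bounded progressively measurable $h$ is the drift of some $\QQ$, and for each event $E$,
\begin{equation}\label{ent}
-\QQ(E)\log\PP(E)\le\EE_\QQ\cE+\log2.
\end{equation}
\end{enumerate}
\end{lemma}

Part (2) is Girsanov's theorem together with the entropy inequality for the partition $\{E,E^c\}$.

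Next, define the random operator $\Gamma:L^2([0,T];\RR^m)\to C([0,T];\HH)$ by
\[
(\Gamma f)_t=\int_0^tA_sG(s,t,X_s,0)f_sds.
\]
Let $\mathcal R$ be the bounded operator which maps $g$ to the solution of $\zeta_t=\int_0^tK(s,t)\zeta_sds+g_t$. Then $\cC=\mathcal R\cC_0$, where $\cC_0=\{\EE\Gamma v:\|v\|\le1\}$.

\begin{lemma}\label{rep}
Under Hypothesis \ref{H1}, the following hold.
\begin{enumerate}[(1)]
\item We have $|D|+|\partial_tD|\le C|y|$ and $|D-\cK y|\le C|y|^2$. In Hilbert--Schmidt norm, $\cK$ and $G$ are bounded and Lipschitz in $(t,x,y)$, uniformly in $s$.
\item The operator $\Gamma$ is compact, with norm at most $C$. The sets $\cC_0$ and $\cC$ are convex and compact.
\item For $t'\le t$,
\begin{equation}\label{ito}
\begin{split}
A^i_{t'}U(t',t,X^i_{t'})-z_t={}&\int_0^{t'}A^i_sD(s,t,X^i_s,Y_s)ds\\
&+\int_0^{t'}A^i_sG(s,t,X^i_s,Y_s)dW^i_s.
\end{split}
\end{equation}
\item If $\QQ$ has a drift and $S_i\le T$ are stopping times, then
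\begin{equation}\label{mart}
\EE_\QQ\sup_{t\le T}\Big|\frac1N\sum_i\int_0^{t\wedge S_i}A^i_sG(s,t,X^i_s,Y_s)dB^i_s\Big|^2
\le\frac C{N^2}\sum_i\EE_\QQ\int_0^{S_i}(A^i_s)^2ds.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By differentiation of $X^{s,x}$ in $x$, the operators $P_{s,t}$ are uniformly bounded on $C_b^j$ for $j\le3$, and the backward equation $\partial_sU+L_s(z_s)U=0$ holds. These facts need no ellipticity; see \cite[Chapter 2]{Kr}. Also $\partial_tU=P_{s,t}L_t(z_t)\psi$, and $L_t(z_t)\psi$ is bounded in $C_b^2$. Thus $U,U_x,U_{xx}$ are bounded and have bounded derivatives in $(t,x)$. Taylor's formula gives (1), because $\cK$ is a sum of a fixed number of operators of rank one.

Since $\beta(t,x,z_t)=0$, the weight $A$ lies between two positive constants. Hence
\[
|(\Gamma f)_t-(\Gamma f)_{t'}|\le C|t-t'|^{1/2}\|f\|_{L^2},
\]
and each map $f\mapsto(\Gamma f)_t$ is Hilbert--Schmidt. By the Arzel\`a--Ascoli theorem, $\Gamma$ is compact. The same argument applies to $v\mapsto\EE\Gamma v$. A compact operator maps the closed unit ball of a Hilbert space onto a compact set, which proves (2).

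Part (3) is It\^o's formula, with $aU(0,t,x_0)=z_t$. For (4), write $G(s,t)=G(s,s)+\int_s^t\partial_tG(s,u)du$. Apply Doob's inequality to the first term, and the stochastic Fubini theorem and It\^o's isometry to the second. This also gives versions continuous in $t$, so (\ref{ito}) with $t'=t\wedge S_i$ holds for all $t$ simultaneously.
\end{proof}

We call $v$ \emph{regular} if $v_s=\mathsf v(s,X_s,\log A_s)$ for a bounded Lipschitz function $\mathsf v$. Replacing $v$ by its conditional expectation given $(s,X_s,A_s)$ on $[0,T]\times\Omega$ preserves $\zeta^v$ and does not increase $\|v\|$. Therefore the responses of regular $v$ with $\|v\|\le1$ are dense in $\cC$.

We now come to the key lemma. Let $\ep=\ep_N$ and $\QQ$ satisfy, for a fixed $R$,
\begin{equation}\label{setting}
\sqrt N\ep\to\infty,\qquad\ep\le R\de,\qquad\EE_\QQ\cE\le CN\ep^2.
\end{equation}
Put $S=T\wedge\tau(\ep)\wedge\theta$ and
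\[
S_i=S\wedge\inf\Big\{t:\int_0^t|h^i_s|^2ds\ge\ep^{-2k}\ \text{ or }\
\Big|\int_0^t\beta^i_s\,\nn\cdot dB^i_s\Big|\ge1\Big\}.
\]
We split the energy into a collective part and individual parts:
\[
r^2=\frac1{s_N}\sum_i\int_0^{S_i}|h^i_s|^2ds,\qquad
w_i^2=\frac1{s_N}\int_{S_i}^S|h^i_s|^2ds.
\]
Then $\de r=O_\QQ(\ep)$ and
\begin{equation}\label{split}
\frac{\cE}{s_N}\ge\frac12\Big(r^2+\sum_iw_i^2\Big).
\end{equation}

\begin{lemma}\label{linear}
Suppose that Hypothesis \ref{H1} and (\ref{setting}) hold.
\begin{enumerate}[(1)]
\item We have $\min_{\zeta\in\cC}\sup_{t\le S}|Y_t-\de r\zeta_t|=o_\QQ(\ep)$.
\item Let $v$ be regular, and suppose that $h^i_s=\ep\,\mathsf v(s,X^i_s,\log A^i_s)1_{s\le S}$ for $i\ge2$. Then $\sup_{t\le S}|Y_t-\ep\zeta^v_t|=o_\QQ(\ep)$, and
\[
\EE_\QQ\sum_{i\ge2}\int_0^T|h^i_s|^2ds\le N\ep^2(\|v\|^2+o(1)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the stopped investors.} By (\ref{hedge}), $|\beta^i|\le C\ep^k$ on $[0,S]$. Moreover,
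\begin{equation}\label{logA}
d\log A^i_t=\big(\alpha(t,X^i_t,Z^N_t)-\tfrac12(\beta^i_t)^2\big)dt
+\beta^i_t\,\nn\cdot(dB^i_t+h^i_tdt).
\end{equation}
The Cauchy--Schwarz inequality gives $|\log A^i|\le C$ on $[0,S_i]$. By the exponential martingale inequality, the event
\[
\Omega_0=\Big\{\max_i\sup_{t\le S}\Big|\int_0^t\beta^i_s\,\nn\cdot dB^i_s\Big|<1\Big\}
\]
has $\QQ$-probability at least $1-2Ne^{-c\ep^{-2k}}\to1$. On $\Omega_0$, the number $J$ of indices with $S_i<S$ is at most $2\cE\ep^{2k}$. So $J/N=O_\QQ(\ep^{2k+2})$. All weights are at most $M$ on $[0,S]$, and hence
\begin{equation}\label{few}
\sup_{t\le S}\Big|Z^N_t-\frac1N\sum_iA^i_{t\wedge S_i}U(t\wedge S_i,t,X^i_{t\wedge S_i})\Big|
\le\frac{CJM}N=o_\QQ(\ep).
\end{equation}
Here we used $\ep^{2k+1}M\le R^{2k+1}/\log N$.

\emph{Step 2: comparison with independent copies.} Let $(\bar X^i,\bar A^i)$ solve (\ref{limit}) with the fixed flow $z$ and with $B^i$ in place of $W$. Under $\QQ$ they are independent copies of $(X,A)$. Denote by $\Gamma_i$ the corresponding copies of $\Gamma$, and put
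\[
d_i=\sup_{t\le S}\big(|X^i_t-\bar X^i_t|+|\log A^i_t-\log\bar A^i_t|\big).
\]
As $|Y|\le\ep$ on $[0,S]$, the Burkholder--Davis--Gundy and Gronwall inequalities give $\EE_\QQ d_i^2\le C\ep^2+C\EE_\QQ\int_0^T|h^i_s|^2ds$. Therefore
\begin{equation}\label{couple}
\frac1N\sum_i\EE_\QQ d_i^2\le C\ep^2.
\end{equation}

\emph{Step 3: the linear equation.} We average (\ref{ito}) over $i$, with $t'=t\wedge S_i$ and $dW^i=dB^i+h^ids$. By (\ref{mart}), the $dB^i$ terms contribute $O_\QQ(N^{-1/2})=o_\QQ(\ep)$. The terms containing $D$ contribute $\int_0^t\hat K(s,t)Y_sds+O(\ep^2)$, where
\[
\hat K(s,t)=\frac1N\sum_i1_{s\le S_i}A^i_s\cK(s,t,X^i_s).
\]
For $s\le S$, this kernel differs from $N^{-1}\sum_i\bar A^i_s\cK(s,t,\bar X^i_s)$ by at most $C(J+\sum_id_i)/N$. The latter average has mean $K(s,t)$ and variance at most $C/N$ in Hilbert--Schmidt norm, and it is uniformly Lipschitz in $t$. Using a finite grid of values of $t$, we obtain
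\[
\sup_{t\le S}\int_0^t\|\hat K(s,t)-K(s,t)\|ds=o_\QQ(1).
\]
By (\ref{couple}) and the Cauchy--Schwarz inequality, the terms containing $h^i$ contribute $\Xi_t+O_\QQ(\ep^2)$, where
\[
\Xi=\frac1N\sum_i\Gamma_i\big(h^i1_{[0,S_i]}\big).
\]
Combining these estimates with (\ref{few}) and Gronwall's inequality, we get
\begin{equation}\label{YXi}
\sup_{t\le S}|Y_t-(\mathcal R\Xi)_t|=o_\QQ(\ep).
\end{equation}

\emph{Step 4: the possible values of $\Xi$.} Let $\mathbb B$ be the unit ball of the dual of $C([0,T];\HH)$. It is compact and metrizable in the weak* topology. Since $\Gamma_i$ is compact, $\lambda\mapsto\|\Gamma_i^*\lambda\|^2$ is continuous on $\mathbb B$. The law of large numbers in the separable Banach space $C(\mathbb B)$ yields
\[
\sup_{\lambda\in\mathbb B}\Big|\frac1N\sum_i\|\Gamma_i^*\lambda\|^2-\EE\|\Gamma^*\lambda\|^2\Big|=o_\QQ(1).
\]
On the other hand,
\[
\lambda(\Xi)\le\de r\Big(\frac1N\sum_i\|\Gamma_i^*\lambda\|^2\Big)^{1/2},\qquad
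\sup_{g\in\cC_0}\lambda(g)=\big(\EE\|\Gamma^*\lambda\|^2\big)^{1/2}.
\]
By convexity and the Hahn--Banach theorem,
\[
\mathrm{dist}(\Xi,\de r\,\cC_0)
=\sup_{\lambda\in\mathbb B}\Big(\lambda(\Xi)-\de r\sup_{g\in\cC_0}\lambda(g)\Big)=o_\QQ(\ep).
\]
Together with (\ref{YXi}), this proves (1).

In case (2), let $\bar v^i_s=\mathsf v(s,\bar X^i_s,\log\bar A^i_s)$. On $[0,S]$,
\[
\Big|\Xi-\frac\ep N\sum_i\Gamma_i\bar v^i\Big|
\le\frac{C\ep}N\Big(1+J+\sum_id_i\Big)+\frac{C\sqrt\cE}N=o_\QQ(\ep).
\]
The law of large numbers in $C([0,T];\HH)$ and (\ref{YXi}) give the first assertion. The second follows from (\ref{couple}).
\end{proof}

\begin{proof}[Proof of (\ref{upper})]
Put $\ep=\min\{\ep_N,R_*\de\}$, so that $m_N(\ep)=m_N(\ep_N)$. If (\ref{upper}) fails, then for some $\eta>0$, along a subsequence,
\[
-\log\PP(\Delta_N\ge\ep)\le(1-\eta)m_N(\ep).
\]
Take $\QQ=\PP(\cdot\,|\Delta_N\ge\ep)$. By Lemma \ref{entropy}, (\ref{setting}) holds. Also $\tau(\ep)\le T$, $\QQ$-a.s. The estimates (\ref{caseG})--(\ref{caseM}) below use only these two facts. For each sample point, let $\zeta\in\cC$ attain the minimum in Lemma \ref{linear}(1).

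On $\{\tau(\ep)\le\theta\}$ we have $\ep=|Y_S|\le\de r\Sigma+o_\QQ(\ep)$. By (\ref{split}),
\begin{equation}\label{caseG}
\cE\ge(1-o_\QQ(1))\frac{N\ep^2}{2\Sigma^2}.
\end{equation}

Next, (\ref{hedge}) and Lemma \ref{linear}(1) give
\[
\max_i\|\beta^i\|_{L^2[0,S]}\le\de^k\big(r^kF(\zeta)+o_\QQ(1)\big).
\]
We apply the Cauchy--Schwarz inequality to (\ref{logA}) on $[S_i,S]$ and use (\ref{scales}). On $\Omega_0$, simultaneously for all $i$,
\begin{equation}\label{growth}
\sup_{t\le S}|\log A^i_t|\le C+\big(r^kF(\zeta)+o_\QQ(1)\big)w_i\log N.
\end{equation}
On $\{\theta<\tau(\ep)\}$ we have $A^{i_*}_S=M$. Since $w_{i_*}=O_\QQ(1)$, it follows that
\begin{equation}\label{caseM}
r^kF(\zeta)w_{i_*}\ge\kappa-o_\QQ(1),\qquad\text{and hence}\qquad\cE\ge(I-o_\QQ(1))s_N,
\end{equation}
by $F(\zeta)\le\Lambda$, (\ref{I}) and (\ref{split}).

In both cases $\cE\ge(1-o_\QQ(1))m_N(\ep)$. As $\cE\ge0$, this contradicts $\EE_\QQ\cE\le(1-\eta)m_N(\ep)$.
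\end{proof}

\section{The proof of the lower bounds and of the conditional limit}

We start with an observation. If $|h^i|\le C$, then (\ref{logA}) gives
\begin{equation}\label{moments}
\EE_\QQ\sup_{t\le T}(A^i_t)^p\le C_p,\qquad p\ge1.
\end{equation}
Since $M\ge\sqrt N$ for large $N$, with high probability none of these investors reaches the weight $M$.

\begin{proof}[End of the proof of Theorem \ref{T1}]
Let $\ep=\ep_N\le R_*\de$ and $\eta>0$. Choose a regular $v$ with $\sup_t|\zeta^v_t|>1$ and $\|v\|^2\le(1+\eta)/\Sigma^2$. Let $\QQ$ have the drift in Lemma \ref{linear}(2), with $h^1=0$. Then (\ref{setting}) holds, and $\theta=\infty$ with high probability. The lemma shows that the event $\{\tau(\ep)=\theta=\infty\}$ has vanishing probability. Thus $\QQ(\Delta_N\ge\ep)\to1$. By (\ref{ent}),
\[
-\log\PP(\Delta_N\ge\ep)\le(1+\eta+o(1))\frac{N\ep^2}{2\Sigma^2}.
\]
Let $\eta\to0$.
\end{proof}

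\begin{lemma}\label{plateau}
Under the assumptions of Theorem \ref{T2},
\[
-\log\PP(\Delta_N\ge\ep_0)\le(I+o(1))s_N.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of a scenario.} Fix $\eta>0$. Choose a regular $v$ with $\|v\|\le r_*+\eta$ and $F(\zeta^v)>r_*^k\Lambda$, and write $\zeta=\zeta^v$. There is a smooth path $\xi$ in $\RR^d$, with $\xi_0=x_0$, such that $q_t=\ell(t,\xi_t)\cdot\zeta_t$ satisfies
\[
\int_0^Tq_t^{2k}dt>r_*^{2k}\Lambda^2.
\]
Indeed, by monotone convergence the supremum in $F$ can be approximated by a maximum over finitely many points. A measurable maximizing path can then be approximated almost everywhere by smooth paths starting at $x_0$.

Since $q$ is continuous, we can choose $T_1\in(0,T)$ such that
\[
q_{T_1}\ne0,\qquad V:=\Big(\int_0^{T_1}q_t^{2k}dt\Big)^{1/2}>r_*^k\Lambda.
\]
In particular, $w_*V>\kappa$. Replacing $v$ by $-v$ if necessary, we also have
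\begin{equation}\label{sign}
q_{T_1}\,\ell(T_1,\xi_{T_1})\cdot\psi(\xi_{T_1})\ge0.
\end{equation}
By Hypothesis \ref{H2}, there is $x_*$ with $|\ell(T_1,x_*)\cdot\psi(x_*)|>c_0$. Let $t_N=(\log N)^{-1/2}$ and $T_{j+1}=T_1+jt_N$ for $j=1,2,3$. For large $N$ we have $T_4<T$. We redefine $\xi$ after $T_1$. It is constant on $[T_1,T_2]$, moves linearly to $x_*$ on $[T_2,T_3]$, and stays there on $[T_3,T_4]$.

\emph{Step 2: the change of measure.} Let $R=1+\sup_t|\zeta_t|$, and define $S$ with $\ep=R\de$. For $i\ge2$, take
\[
h^i_t=\de\,\mathsf v(t,X^i_t,\log A^i_t)1_{t\le S}.
\]
The drift $h^1$ is the sum of the following terms.
\begin{enumerate}[(a)]
\item On $[0,T_1]$, the term $\sqrt{s_N}\,w_*V^{-1}q_t^k\,\nn$. It is switched off for good when $A^1$ first reaches $M/\log N$.
\item On $(T_1,T_4]$, the term $\sqrt{s_N}\,\mathrm{sgn}(\beta^1_t)\,\nn$.
\item In case (A) only, on $[0,T_4]$, the term
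\[
\sigma^*(\sigma\sigma^*)^{-1}\big(\dot\xi_t-b-(X^1_t-\xi_t)\log N\big),
\]
with coefficients evaluated at $(t,X^1_t,Z^N_t)$. It is switched off for good if $|X^1-\xi|$ reaches $1$.
\end{enumerate}
For each $N$ these drifts are bounded, so they define a probability $\QQ$. Term (a) has energy at most $w_*^2s_N/2$, and terms (b) and (c) have energy $o(s_N)$. Thus (\ref{setting}) holds. Lemma \ref{linear}(2), applied to $v/R$, gives
\begin{equation}\label{cost}
\EE_\QQ\cE\le\tfrac12\big((r_*+\eta)^2+w_*^2+o(1)\big)s_N.
\end{equation}

In case (A), the identity $\sigma\nn=0$ shows that (a) and (b) do not enter the equation of $X^1$, and that (c) does not enter the equation of $A^1$. Until (c) is switched off,
\[
X^1_t-\xi_t=\int_0^te^{-(t-s)\log N}d\mathcal M_s,\qquad\mathcal M_t=\int_0^t\sigma\,dB^1.
\]
Integration by parts bounds this by $C(\log N)^{-1/3}$ times the $1/3$-H\"older norm of $\mathcal M$. That norm is $O_\QQ(1)$ by Kolmogorov's criterion. Hence, in case (A),
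\begin{equation}\label{track}
\sup_{t\le T_4}|X^1_t-\xi_t|=o_\QQ(1).
\end{equation}
In case (B) the position of $X^1$ will not matter.

\emph{Step 3: growth on $[0,T_1]$.} After (a) is switched off, $\log A^1$ changes only by $O_\QQ(1)$ up to time $T_1$. With (\ref{moments}), this shows that $\theta>T_1$ with high probability. By Lemma \ref{linear}(2) and the choice of $R$, we also have $S>T_1$ with high probability. Therefore, uniformly on $[0,T_1]$,
\begin{equation}\label{stage1}
Y_t=\de\zeta_t+o_\QQ(\de),\qquad\beta^1_t=\de^k(q_t^k+o_\QQ(1)).
\end{equation}
If (a) is never switched off, then (\ref{logA}) and (\ref{scales}) give
\[
\log A^1_{T_1}=(w_*V+o_\QQ(1))\log N.
\]
Since $w_*V>\kappa$, this event has vanishing probability. Put $\chi_t=A^1_t/N$. We conclude that, with high probability,
\begin{equation}\label{seed}
\de(\log N)^{-5}\le\chi_{T_1}\le\de(\log N)^{-3}.
\end{equation}

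\emph{Step 4: the other investors have no time to react.} Since $T_4-T_1\to0$, the drift (b) and (\ref{logA}) give, with high probability,
\begin{equation}\label{mono}
\chi_t\ge\tfrac12\chi_s\exp\Big(\sqrt{s_N}\int_s^t|\beta^1_u|du\Big),\qquad T_1\le s\le t\le T_4.
\end{equation}
Let $\tilde Y_t=Y_t-\chi_t\psi(X^1_t)$. We sum (\ref{ito}) over $i\ge2$ with $t'=t$. By (\ref{mart}) and (\ref{moments}), uniformly in $t\le T$,
\[
\tilde Y_t=\frac1N\sum_{i\ge2}\int_0^tA^i_s\big(D(s,t,X^i_s,Y_s)+G(s,t,X^i_s,Y_s)h^i_s\big)ds+O_\QQ(N^{-1/2}).
\]
Here $|h^i|\le C\de$ and $\sup_tN^{-1}\sum_{i\ge2}A^i_t=O_\QQ(1)$. By Lemma \ref{rep}(1), for $t\in[T_1,T_4]$,
\[
|\tilde Y_t-\tilde Y_{T_1}|\le O_\QQ(t_N)\Big(\de+\sup_{s\le t}|Y_s|\Big)+O_\QQ(N^{-1/2}).
\]
By (\ref{stage1}) and (\ref{seed}), $\tilde Y_{T_1}=\de\zeta_{T_1}+o_\QQ(\de)$. By (\ref{mono}), $\chi_s\le2\chi_t$ for $T_1\le s\le t$. Absorbing the small multiple of the supremum, we get $\sup_{s\le t}|Y_s|\le C(\de+\chi_t)$ with high probability. Consequently, uniformly on $[T_1,T_4]$,
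\begin{equation}\label{frozen}
Y_t=\de\zeta_{T_1}+\chi_t\psi(X^1_t)+o_\QQ(1)(\de+\chi_t).
\end{equation}

\emph{Step 5: self-sustained growth.} All assertions in this step hold with high probability. Fix a large constant $R'$. Suppose that $t\in[T_1,T_2]$ and $\chi_t\le R'\de$. Then (\ref{frozen}) gives
\[
\ell(t,X^1_t)\cdot Y_t=\de q_{T_1}+\chi_t\,\ell(t,X^1_t)\cdot\psi(X^1_t)+o_\QQ(\de).
\]
By (\ref{sign}), the first two terms have the same sign, up to an error $o_\QQ(\de)$. In case (A) this uses (\ref{track}). In case (B) it uses that $\ell\cdot\psi$ is continuous and never zero. Thus $|\beta^1_t|\ge c\de^k$.

If $\chi\le R'\de$ throughout $[T_1,T_2]$, then (\ref{seed}) and (\ref{mono}) give
\[
\chi_{T_2}\ge\tfrac12\de(\log N)^{-5}e^{c\sqrt{\log N}}>R'\de,
\]
a contradiction. So $\chi$ exceeds $R'\de$ on this interval, and (\ref{mono}) yields $\chi\ge R'\de/2$ on $[T_2,T_4]$.

On $[T_3,T_4]$ we have $|\ell(t,X^1_t)\cdot\psi(X^1_t)|\ge c_0$ in both cases. If $R'$ is large enough, (\ref{frozen}) implies on this interval
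\[
|\ell(t,X^1_t)\cdot Y_t|\ge\tfrac12c_0\chi_t,\qquad|Y_t|\le2\|\psi\|_\infty\chi_t.
\]
Suppose that $\Delta_N<\ep_0$. By (\ref{hedge}) and the definition of $\ep_0$,
\[
|\beta^1_t|\ge(c_0\chi_t/2)^k-C_0\ep_0(2\|\psi\|_\infty\chi_t)^k=\tfrac12(c_0\chi_t/2)^k.
\]
Put $g(t)=\sqrt{s_N}\int_{T_3}^t|\beta^1_u|du$. From (\ref{mono}) and (\ref{scales}) we obtain
\[
g'(t)\ge c\sqrt{s_N}\,\de^ke^{kg(t)}=c\,e^{kg(t)}\log N.
\]
Integrating, $1\ge1-e^{-kg(T_4)}\ge kc\,t_N\log N$. This is false for large $N$.

We have proved that $\QQ(\Delta_N\ge\ep_0)\to1$. The lemma follows from (\ref{ent}) and (\ref{cost}) by letting $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Along the indices with $\ep_N\le R_*\de$, the assertion is contained in Theorem \ref{T1}. Along the others, $m_N(\ep_N)=Is_N$ and $\PP(\Delta_N\ge\ep_N)\ge\PP(\Delta_N\ge\ep_0)$. We then combine Lemma \ref{plateau} with (\ref{upper}).
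\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Choose $R$ with $R_*<R<\liminf\ep_N/\de$. Put $\ep=R\de$ and $\QQ=\PP(\cdot\,|\Delta_N\ge\ep_N)$. By Theorem \ref{T2} and Lemma \ref{entropy}, $\EE_\QQ\cE/s_N\to I$. Thus (\ref{setting}) holds and $\tau(\ep)\le T$, $\QQ$-a.s., so (\ref{caseG})--(\ref{caseM}) apply.

They give $\cE/s_N\ge I-o_\QQ(1)$. As this variable is nonnegative and its mean tends to $I$, it converges to $I$ in probability. Since $R^2/(2\Sigma^2)>I$, estimate (\ref{caseG}) shows that $\theta<\tau(\ep)\le\tau(\ep_N)$ with high probability. On this event $S=\theta$, and
\[
\frac12\Big(r^2+\sum_iw_i^2\Big)\le I+o_\QQ(1),\qquad
r^kF(\zeta)w_{i_*}\ge\kappa-o_\QQ(1),\qquad F(\zeta)\le\Lambda.
\]
The minimizer in (\ref{I}) is unique. Hence, in probability,
\[
r\to r_*,\qquad w_{i_*}\to w_*,\qquad F(\zeta)\to\Lambda,\qquad\sum_{j\ne i_*}w_j^2\to0.
\]
Because $F$ is continuous and $\cC$ is compact, the distance from $\zeta$ to $\cC_*$ tends to zero. The first limit in the theorem now follows from Lemma \ref{linear}(1), and the second from (\ref{growth}).
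\end{proof}

\end{document}
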